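\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cR}{\mathcal R}
\newcommand{\sF}{\mathscr F}
\newcommand{\sH}{\mathscr H}
\newcommand{\sW}{\mathscr W}
\newcommand{\rE}{\mathrm E}
\newcommand{\rd}{\,\mathrm d}

\title[An Elementary Proof of Minimax Deconvolution Rates]
{Density Deconvolution with Sums of Uniform Errors:
An Elementary Proof of the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If the measurement error in a deconvolution problem is a sum of $m$ uniform
variables, then its characteristic function has zeros of multiplicity $m$.
Goldenshluger and Kim showed how the minimax rate for estimating a density at a
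point depends in this case on $m$, on the smoothness of the density and on its
tails. We give a short, self-contained proof of their upper and lower bounds
that uses no integral transforms. Both bounds come from one fact: convolution
with the error turns an $m$-th derivative into an $m$-th difference. A single
family of compactly supported perturbations gives the lower bound in every
regime. It also closes the logarithmic gap on the boundary between the regimes,
and it determines the rate when no tail condition is imposed.

\medskip
\noindent\textbf{\textit{2010 AMS subject classification:}} 62G07, 62G20

\noindent\textbf{\textit{Keywords and phrases:}} Density Deconvolution, Minimax
Risk, Uniform Errors, Finite Differences, Zero Multiplicity
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Suppose that the data are
\[
 Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,
\]
where all variables on the right are independent, each $X_i$ has an unknown
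density $f$, and each $\epsilon_i$ is a sum of $m\ge1$ independent variables
uniform on $[-\theta,\theta]$. We wish to estimate $f$ at a given point $x_0$.
The \emph{maximal risk} of an estimator over a class $\sF$ of densities, and the
\emph{minimax risk} of the class, are
\[
 \cR_n[\hat f;\sF]:=\sup_{f\in\sF}\big[\rE_f|\hat f(x_0)-f(x_0)|^2\big]^{1/2},
 \qquad
 \cR_n^*[\sF]:=\inf_{\hat f}\cR_n[\hat f;\sF].
\]

The classical theory, due to Carroll and Hall \cite{CH}, Fan \cite{Fan} and
others, treats errors whose characteristic function never vanishes. If that
function decays like $|\omega|^{-m}$ and $f$ has smoothness $\alpha$, the rate is
$n^{-\alpha/(2\alpha+2m+1)}$. The present model lies outside this theory, because
$[\sin(\theta\omega)/(\theta\omega)]^m$ has infinitely many zeros. For $m=1$ the
classical rate was recovered, under various conditions on $f$, by Groeneboom and
Jongbloed \cite{GJ}, Feuerverger, Kim and Sun \cite{FKS} and van Es \cite{vE}.
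Hall and Meister \cite{HM} found that zeros can slow down convergence under
integrated loss. Belomestny and Goldenshluger \cite{BG} constructed estimators by
Laplace inversion and showed that the classical rate persists when the tails of
$f$ are light enough.

The pointwise rate for heavy tails was found by Goldenshluger and Kim
\cite[Theorems 1 and 2]{GK}. For H\"older densities satisfying
$f(x)\le B|x|^{-q}$ with $q>1$, it is
\[
 n^{-\alpha/(2\alpha+2m+1+r)},\qquad r=(\alpha/q)(2m-1-q)_+,
\]
except that at $q=2m-1$ their bounds differ by a logarithmic factor. Their proof
is the only one we know. Its upper bound imports a bias formula and a variance
estimate from \cite{BG}. Its lower bound, which is the harder half, uses a
perturbation whose Fourier transform is concentrated near a growing number of
zeros. The $\chi^2$--divergence is controlled through Plancherel's identity, the
Fa\`a di Bruno formula and, when $q/2$ is not an integer, interpolation of Sobolev
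spaces. Light tails require a second construction.

In this paper we prove both bounds with the fundamental theorem of calculus,
Taylor's formula and the Cauchy--Schwarz inequality. The upper bound is the
bias--variance argument of \cite{BG,GK}, with the imported facts derived in a few
lines. The new step is in the lower bound. We perturb the density by a row of
disjoint bumps, spaced $2\theta$ apart, each of which is an $m$-th derivative.
Convolution with the error gives another row of disjoint bumps, whose heights are
proportional to the $m$-th differences of the original heights. The divergence
can then be read off for every real $q>1$. The same perturbation settles two
points left open in \cite{GK}: the logarithm at $q=2m-1$ is necessary, and without
a tail condition the rate is $n^{-\alpha/(2m\alpha+4m-1)}$.

Section~\ref{sec:est} presents the basic identity and the estimator.
Section~\ref{sec:minimax} states the results and compares them with those of
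\cite{GK}, which is always cited in its arXiv version of January 2021.
Section~\ref{sec:concl} comments on the method. The proofs are in the Appendix.

\section{Estimator Construction}\label{sec:est}

\subsection{Idea of Construction}

Dividing the data by $2\theta$ or by $-2\theta$, we may and do assume that
\[
 \theta=1/2,\qquad x_0\ge0 .
\]
This changes the risks, and the constants $A$ and $B$ below, only by powers of
$2\theta$. Introduce the shift and the moving average
\[
 Tv(x):=v(x+1),\qquad Sv(x):=\int_0^1v(x+t)\rd t .
\]
Then $S^mv(x)$ is a weighted average of $v$ over $[x,x+m]$, and the shifted
observations $Z_i:=Y_i-m/2$ have density $p:=S^mf$. Since $(Sv)'=(T-1)v$, and $S$
commutes with $T$ and with differentiation,
\begin{equation}\label{eq:key}
 (S^mv)^{(m)}=(T-1)^mv=S^m(v^{(m)}).
\end{equation}
The first equality holds for continuous $v$ and leads to the upper bound. The
second holds for $v\in C^m$ and leads to the lower bound.

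For an integer $N\ge1$ define weights $a_j$ by
$\sum_{j\ge0}a_jz^j:=(1+z+\dots+z^{N-1})^m$. Thus $a_j$ counts the $m$-tuples in
$\{0,\dots,N-1\}^m$ with sum $j$. Such a tuple is determined by its first $m-1$
entries, so
\begin{equation}\label{eq:weights}
 0\le a_j\le\min(j+1,N)^{m-1},\qquad a_j=0\ \text{ for } j\ge mN .
\end{equation}
As $(1-z)^m\sum_ja_jz^j=(1-z^N)^m$, identity \eqref{eq:key} gives for continuous $f$
\begin{equation}\label{eq:inv}
 (-1)^m\sum_ja_j\,p^{(m)}(x+j)=(1-T^N)^mf(x)
 =f(x)+\sum_{l=1}^m(-1)^l\binom ml f(x+lN).
\end{equation}
The last sum involves only the far tail of $f$. For $m=1$ this is a finite form of
the telescoping inversion formula in \cite{GJ} and \cite[Lemma 2.1]{vE}.

\subsection{Estimator and Its Moments}

Let $\alpha>0$, and let $\ell$ be the largest integer strictly less than $\alpha$.
Take any $K\in C^\infty(\mathbb R)$ supported on $[-1,1]$ with $\int K=1$ and
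$\int t^kK(t)\rd t=0$ for $1\le k\le\ell$. We estimate the left side of
\eqref{eq:inv} by
\begin{equation}\label{eq:est}
 \hat f_{h,N}(x_0):=\frac1{nh^{m+1}}\sum_{i=1}^n\sum_{j}a_j\,
 K^{(m)}\Big(\frac{Z_i-x_0-j}{h}\Big),\qquad 0<h\le\tfrac14 .
\end{equation}
Integrating by parts $m$ times and using \eqref{eq:inv}, we get
\begin{equation}\label{eq:mean}
 \rE_f\hat f_{h,N}(x_0)=\sum_{l=0}^m(-1)^l\binom ml\int K(t)f(x_0+lN+ht)\rd t .
\end{equation}
The terms of the inner sum in \eqref{eq:est} have disjoint supports. Bounding the
variance of that sum by its second moment therefore gives
\begin{equation}\label{eq:var}
 \operatorname{var}_f\hat f_{h,N}(x_0)\le
 \frac{\|K^{(m)}\|_2^2}{nh^{2m+1}}\ \sup_{|s|\le h}\ \sum_ja_j^2\,p(x_0+j+s).
\end{equation}

\section{Minimax Results}\label{sec:minimax}

\subsection{Functional Classes}

For $v\in C^\ell(\mathbb R)$ put
\[
 [v]_\alpha:=\sup_{s\ne t}\frac{|v^{(\ell)}(s)-v^{(\ell)}(t)|}{|s-t|^{\alpha-\ell}} .
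\]
Let $A,B,q>0$. As in \cite{GK}, $\sH_\alpha(A)$ is the set of probability densities
with $[f]_\alpha\le A$, and
\[
 \sW_{\alpha,q}(A,B):=\big\{f\in\sH_\alpha(A):\ f(x)\le B|x|^{-q}
 \text{ for all }x\ne0\big\}.
\]

\subsection{Rates of Convergence}

Write $\bar B:=B$ if $x_0\neq0$ and $\bar B:=\max(B,1)$ if $x_0=0$. With
$r=(\alpha/q)(2m-1-q)_+$ and $\nu:=\alpha/(2\alpha+2m+1+r)$, define
\begin{equation}\label{eq:phi}
 \varphi(n):=\Big(\frac{A^{(2m+1)/\alpha}D_n}{n}\Big)^{\nu},\qquad
 D_n:=\begin{cases}
 \bar B, & q>2m-1,\\
 B\log n, & q=2m-1,\\
 B^{(2m-1)/q}, & q<2m-1,
 \end{cases}
\end{equation}
and
\begin{equation}\label{eq:tuning}
 h_*:=\big(\varphi(n)/A\big)^{1/\alpha},\qquad
 N_*:=\big\lfloor (B/\varphi(n))^{1/q}\big\rfloor .
\end{equation}

\begin{theorem}\label{th:upper}
For all $\alpha,q,A,B>0$,
\[
 \limsup_{n\to\infty}\ \varphi(n)^{-1}\,
 \cR_n[\hat f_{h_*,N_*};\sW_{\alpha,q}(A,B)]\le C_1,
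\]
where $C_1<\infty$ depends on neither $A$ nor $B$.
\end{theorem}

\begin{remark}
This is Theorem 1 of \cite{GK} with three corrections to its printed form. None
of them affects the dependence on $n$ or $A$.
\begin{itemize}
\item[(a)] The estimator displayed in \cite{GK} has weights $\binom{j+m-1}{m-1}$,
cut off after $j=N$. The bias formula used in its proofs is \eqref{eq:mean}, with
$N+1$ in place of $N$, and this formula belongs to the weights $a_j$. The two
estimators agree for $m=1$, but in general the theorem must be read with
\eqref{eq:est}. For example, when $m=2$ the displayed weights produce the operator
$1-(N+2)T^{N+1}+(N+1)T^{N+2}$ in \eqref{eq:inv}. A bump at $x_0+N_*+1$ of width
$h_*$ and height of order $\varphi(n)$ then causes a bias of order $N_*\varphi(n)$.
\item[(b)] In \cite[(3.5)]{GK} the exponent of $B$ has an extra factor $1/\alpha$.
Inserting the bandwidths chosen in \cite{GK} into $Ah^\alpha$ gives the exponents
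in \eqref{eq:phi}. For $1<q\le 2m-1$, Theorem~\ref{th:lower} shows that no other
exponent is possible.
\item[(c)] The use of $\bar B$ matters only when $x_0=0$, $B<1$ and $q>2m-1$. There
the variance need not shrink with $B$: if $m=1$ and $f$ is even, then
$p(0)=\int_0^1f\to1/2$ as $B\to0$.
\end{itemize}
\end{remark}

For $q>1$ the class is empty when $A$ and $B$ are both small, so any lower bound
needs a condition on them. In \cite{GK} the two constants are taken suitably large
in the course of the proof. We state the condition explicitly.

\begin{theorem}\label{th:lower}
Let $\alpha>0$ and $q>1$, and let $A_0,B>0$ and $\rho\in(0,1)$ be such that
$\sW_{\alpha,q}(\rho A_0,\rho B)$ is not empty. Then for all $A\ge A_0$,
\[
 \liminf_{n\to\infty}\ \varphi(n)^{-1}\,\cR_n^*[\sW_{\alpha,q}(A,B)]\ge C_2,
\]
where $C_2>0$ does not depend on $A$. If $q\le2m-1$ then, for given $\rho$, it does
not depend on $A_0$ or $B$ either.
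\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] Theorem 2 of \cite{GK} is this bound with $D_n$ replaced by $1$, so it
follows at once. At $q=2m-1$ the present bound is larger by the factor
$(\log n)^\nu$. Thus $\varphi(n)$ is the minimax rate for every $q>1$.
\item[(b)] For any $B$ and $\rho$ the hypothesis holds when $A_0$ is large, as a
narrow smooth density centered at the origin shows. For $\alpha\le1$ it is also
necessary for the risk to be positive. Indeed, if $\sW_{\alpha,q}(A,B)$ contains
two different densities, then their maximum, normalized to have integral one, lies
in $\sW_{\alpha,q}(\rho A,\rho B)$ for some $\rho<1$.
\end{itemize}
\end{remark}

The next statement is a by-product of the two proofs and is not used in them.

\begin{corollary}\label{cor}
Let $\delta(n):=(A^{(4m-1)/\alpha}/n)^{\alpha/(2m\alpha+4m-1)}$. There are positive
constants $C_3,C_4$, independent of $A$, such that for all large $n$
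\[
 C_3\,\delta(n)\le\cR_n^*[\sH_\alpha(A)]\le C_4\,\delta(n).
\]
\end{corollary}

\begin{remark}
Corollary 1 of \cite{GK} gives the lower bound $n^{-\alpha/(2m\alpha+2m+1)}$ on
$\sH_\alpha(A)$, and an upper bound of the same order under the extra condition
$f(x)\le B/|x|$. It leaves open whether that condition can be dropped. By
Corollary~\ref{cor}, it can be dropped if and only if $m=1$.
\end{remark}

\section{Concluding Remarks}\label{sec:concl}

The error erases every function of period $2\theta$ and mean zero, so it nearly
erases such a function under a slowly varying envelope. The perturbation of
\cite{GK} already has this shape, and we also borrow from there a base density with
a power tail. The simplification comes from building the periodic factor out of
$m$-th derivatives of compactly supported bumps, and from holding the envelope
constant on each bump. The convolution can then be computed exactly.

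The three regimes correspond to three choices of the length $M$ of the envelope.
The divergence is of order at most $M^{q-(2m-1)}$ times a factor free of $M$. One
takes $M$ as large as the class permits if $q<2m-1$, and bounded if $q>2m-1$. If
$q=2m-1$, all lengths cost the same and one gains by averaging over them. This last
step is the logarithmic cut-off familiar from potential theory.

The data-driven choice of $h$ and $N$ in \cite[Section 4]{GK} is a separate result,
which we have not revisited.

\appendix
\section{Proofs}

Constants denoted by $C$ or implied by $\asymp$ do not depend on
$A,A_0,B,f,n,h,N,M$. Throughout, $n$ exceeds a threshold that may depend on the
class. In the first two proofs we write $\varphi,h,N$ for $\varphi(n),h_*,N_*$. By
\eqref{eq:phi} and \eqref{eq:tuning} we have $h\to0$, $\log N\sim(\nu/q)\log n$ and
$n\varphi^2h^{2m+1}=D_n\varphi^{-r/\alpha}$. Hence
\begin{equation}\label{eq:balance}
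 Ah^\alpha=\varphi\le BN^{-q}\le2\varphi,\qquad
 n\varphi^2h^{2m+1}\asymp V:=\begin{cases}
 \bar B, & q>2m-1,\\
 B\log N, & q=2m-1,\\
 BN^{2m-1-q}, & q<2m-1.
 \end{cases}
\end{equation}

\subsection{Proof of Theorem~\ref{th:upper}}

By Taylor's formula, the term $l=0$ of \eqref{eq:mean} differs from $f(x_0)$ by at
most $CAh^\alpha$. By the tail condition, the other terms are at most $CBN^{-q}$ in
absolute value. So the bias is at most $C\varphi$.

Since $p(y)$ is an average of $f$ over $[y,y+m]$, we have $p(y)\le By^{-q}$ for
$y>0$. Also $p\le1$, because $Sf\le1$. The term $j=0$ of the sum in \eqref{eq:var}
is thus at most $C\bar B$. By \eqref{eq:weights} and \eqref{eq:balance},
\[
 \operatorname{var}_f\hat f_{h,N}(x_0)
 \le\frac{C}{nh^{2m+1}}\Big(\bar B+B\sum_{j=1}^{mN}j^{2m-2-q}\Big)
 \le\frac{CV}{nh^{2m+1}}\le C\varphi^2 .
\]
The theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

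(i). \emph{Two points.} We recall a standard inequality (cf.\ \cite{BL}). Let
$f_0,f_1\in\sF$, $p_i:=S^mf_i$ and $\chi^2:=\int(p_1-p_0)^2/p_0<\infty$. Under
$f_0$ the likelihood ratio of the sample has second moment $(1+\chi^2)^n$. If
$\hat f$ has maximal risk $\varepsilon$, the Cauchy--Schwarz inequality gives
$\rE_{f_1}|\hat f(x_0)-f_0(x_0)|\le\varepsilon e^{n\chi^2/2}$ and
$\rE_{f_1}|\hat f(x_0)-f_1(x_0)|\le\varepsilon$. Adding these,
\begin{equation}\label{eq:two}
 \cR_n^*[\sF]\ge\frac{|f_1(x_0)-f_0(x_0)|}{1+e^{n\chi^2/2}} .
\end{equation}

\smallskip
(ii). \emph{The perturbation.} Fix a smooth function $w$ with
$\mathbf 1_{[-1,1]}\le w\le\mathbf 1_{[-2,2]}$. Fix also a smooth function $\psi$
supported on $[-1,1]$ with $\psi^{(m)}(0)=\|\psi^{(m)}\|_\infty=1$; a suitable
multiple of a translate of any bump on $[-\frac12,\frac12]$ will do. For
$h\le\frac14$ and $M\ge2m+1$ put $w_M:=w(\cdot/M)$ and
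\[
 \eta_M(x):=\sum_{j\in\mathbb Z}w_M(j)\,\psi^{(m)}\Big(\frac{x-x_0-j}{h}\Big).
\]
The terms have disjoint supports, so $\|\eta_M^{(k)}\|_\infty\le Ch^{-k}$ for
$k=\ell,\ell+1$. Consequently
$|\eta_M^{(\ell)}(s)-\eta_M^{(\ell)}(t)|\le Ch^{-\ell}\min(1,|s-t|/h)$. This gives
the last of the following properties, and the others are immediate:
\begin{equation}\label{eq:eta}
 \eta_M(x_0)=1,\qquad \int\eta_M=0,\qquad
 |\eta_M(x)|\le\mathbf 1\{|x-x_0|\le3M\},\qquad [\eta_M]_\alpha\le C_0h^{-\alpha}.
\end{equation}
Now apply \eqref{eq:key}, first to $\sum_jw_M(j)\psi((\cdot-x_0-j)/h)$ and then to
$w_M$:
\[
 S^m\eta_M(x)=h^m\sum_{j\in\mathbb Z}d_j\,\psi\Big(\frac{x-x_0-j}{h}\Big),\qquad
 d_j:=(T-1)^mw_M(j)=S^m\big(w_M^{(m)}\big)(j).
\]
Here $d_j$ is an average of $w_M^{(m)}$ over $[j,j+m]$. So $|d_j|\le CM^{-m}$, and
$d_j=0$ unless $M-m\le|j|\le2M+m$. Therefore
\begin{equation}\label{eq:Seta}
 S^m\eta_M=0\ \text{ outside }\ I_M:=\{x: M/2\le|x-x_0|\le3M\},\qquad
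 \int(S^m\eta_M)^2\le\frac{Ch^{2m+1}}{M^{2m-1}} .
\end{equation}

\smallskip
(iii). \emph{The two densities.} Take $f_*\in\sW_{\alpha,q}(\rho A_0,\rho B)$, and put
\[
 b:=\frac{1-\rho}2,\qquad u(x):=bB(R^2+x^2)^{-q/2},\qquad
 f_0:=\Big(1-\int u\Big)f_*+u .
\]
By scaling, $\int u$ is proportional to $R^{1-q}$ and $[u]_\alpha$ to
$R^{-q-\alpha}$. We can thus fix $R\ge x_0+2m+1$, independent of $A$ and $n$, so that
$\int u\le1$ and $[u]_\alpha\le bA_0$. Let $R\le M\le N$. Then
\begin{equation}\label{eq:floor}
 f_0(x)\ge u(x)\ge bB(6M)^{-q}\qquad\text{for }|x-x_0|\le4M .
\end{equation}
Define
\[
 f_1:=f_0+\kappa\varphi\,\eta_M,\qquad \kappa:=b\min(6^{-q},1/C_0).
\]
By \eqref{eq:balance}, \eqref{eq:eta} and \eqref{eq:floor},
$\kappa\varphi|\eta_M|\le u$ and $[\kappa\varphi\eta_M]_\alpha\le bA$. As
$\rho+2b=1$, for $i=0,1$ we get
\[
 \int f_i=1,\qquad 0\le f_i\le f_*+2u\le B|x|^{-q},\qquad
 [f_i]_\alpha\le\rho A_0+bA_0+bA\le A .
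\]
So $f_0,f_1\in\sW_{\alpha,q}(A,B)$, and $f_1(x_0)-f_0(x_0)=\kappa\varphi$. By
\eqref{eq:floor}, $p_0\ge bB(6M)^{-q}$ on $I_M$. Hence \eqref{eq:Seta} and
\eqref{eq:balance} give
\begin{equation}\label{eq:chi}
 n\chi^2\le\frac{Cn\varphi^2h^{2m+1}}{BM^{2m-1-q}}\le\frac{CV}{BM^{2m-1-q}} .
\end{equation}

\smallskip
(iv). \emph{Choice of $M$.} In view of \eqref{eq:two}, it remains to make $n\chi^2$
bounded.
\begin{itemize}
\item If $q<2m-1$, take $M=N$. Then $n\chi^2\le C$.
\item If $q>2m-1$, take $M=R$. Then $n\chi^2\le C(\bar B/B)R^{q-2m+1}$, which
depends on neither $A$ nor $n$.
\item If $q=2m-1$, replace $f_1$ by its average over the $J\asymp\log N$ values
$M=R,8R,8^2R,\dots$ that do not exceed $N$. The average has the same value at
$x_0$, and it lies in the class by convexity. The sets $I_M$ are disjoint, so its
divergence is $J^{-2}$ times the sum of the $J$ individual divergences. By
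\eqref{eq:chi}, $n\chi^2\le CJ^{-1}\log N\le C$.
\end{itemize}
The theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor}}

Now let $\delta:=\delta(n)$, $h:=(\delta/A)^{1/\alpha}$ and
$N:=\lceil\lambda/(\delta h)\rceil$, where the constant $\lambda\ge1$ is fixed
below. Then $n\delta^{2m}h^{4m-1}=1$, so
\begin{equation}\label{eq:balance2}
 n\delta^2h^{2m+1}\asymp N^{2m-2}.
\end{equation}

For the upper bound use the estimator $N^{-1}\sum_{k=1}^N\hat f_{h,k}(x_0)$. For
each $l\ge1$ the intervals $[x_0+lk-h,x_0+lk+h]$, $1\le k\le N$, are disjoint, so
their total mass under $f$ is at most one. By \eqref{eq:mean} the bias is at most
$CAh^\alpha+C/(Nh)\le C\delta$. Next,
$\sum_{j\in\mathbb Z}p(y+j)=\int S^{m-1}f=1$ for all $y$. By \eqref{eq:weights},
\eqref{eq:var} and \eqref{eq:balance2}, each $\hat f_{h,k}(x_0)$ has variance at
most $CN^{2m-2}/(nh^{2m+1})\le C\delta^2$. The same is then true of their average.

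For the lower bound take
\[
 f_0(x):=\gamma\sum_{|j|\le4N}w\Big(\frac{x-x_0-j}{h}\Big),\qquad
 f_1:=f_0+\gamma\eta_N,\qquad \gamma^{-1}:=(8N+1)h\int w .
\]
Both are densities, because $w=1$ on the support of $\psi$. We have
$\gamma\asymp\delta/\lambda$ and, as in \eqref{eq:eta},
$[f_i]_\alpha\le C\gamma h^{-\alpha}\le CA/\lambda$, with constants free of
$\lambda$. Fix $\lambda$ so large that $f_0,f_1\in\sH_\alpha(A)$. For
$|x-x_0|\le4N$ the function $f_0$ agrees with a function of period one and mean
$1/(8N+1)$. Hence $p_0=1/(8N+1)$ on $I_N$. By \eqref{eq:Seta} and
\eqref{eq:balance2}, $n\chi^2\le Cn\delta^2h^{2m+1}N^{2-2m}\le C$. Since
$f_1(x_0)-f_0(x_0)=\gamma\asymp\delta$, inequality \eqref{eq:two} gives the
claim. \qed

\end{document}
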